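\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\errR}{\mathrm{errR}}
\newcommand{\ErrR}{\mathrm{ErrR}}
\newcommand{\optR}{\mathrm{optR}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{\bf A Short Proof of the Optimism Formula for Regression under Linear Restrictions and a Random Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The model selection criterion RAICc of Tian, Hurvich and Simonoff rests on an exact formula for the expected Kullback-Leibler (KL) optimism of a Gaussian regression with random predictors and linearly restricted coefficients. We give a short, self-contained proof of that formula. After one test observation is stacked on the training sample, the optimism is determined by the angles between a coordinate axis and three random subspaces. Rotational symmetry turns the squared cotangent of each angle into a ratio of two chi-squared variables. The proof uses no Wishart theory, no change of parameters, and neither a formula nor a sampling distribution for the restricted estimator. It also dispenses with the assumption that the true coefficients satisfy the restrictions.
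\end{abstract}

\noindent{\it Keywords:} AICc; Linear restrictions; Optimism; Random-X; Rotational invariance

\section{Introduction}

\subsection{Regression under linear restrictions}
Let $(x_i,y_i)$, $i=1,\dots,n$, be independent observations with
\[
y_i=x_i^T\beta_0+\epsilon_i,\qquad x_i\sim N_p(0,\Sigma_0),\qquad \epsilon_i\sim N(0,\sigma_0^2).
\]
Here $\epsilon_i$ is independent of $x_i$, $\Sigma_0$ is positive definite, $\sigma_0^2>0$ and $n>p$. Write $X$ for the design matrix and $y$ for the response vector. A candidate model requires $R\beta=r$, where $R$ is a nonrandom $m\times p$ matrix of rank $m$ and $r$ is a nonrandom vector. This leaves
\[
k=p-m
\]
free coefficients. The maximum likelihood estimator $\hat\beta$ minimizes $\|y-X\beta\|^2$ subject to $R\beta=r$. If $\RSS$ denotes the minimum, the other two estimators are $\hat\sigma^2=\RSS/n$ and $\hat\Sigma=X^TX/n$.

Let $\hat f$ be the joint density of one observation under $(\hat\beta,\hat\sigma^2,\hat\Sigma)$, and let $(x_*,y_*)$ be a new, independent observation from the true model. The training error, and the test error for $n$ new observations, are
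\[
\errR_\KL=-2\sum_{i=1}^n\log\hat f(x_i,y_i),\qquad
\ErrR_\KL=-2n\,E\big[\log\hat f(x_*,y_*)\mid X,y\big].
\]
Their difference $\optR_\KL=\ErrR_\KL-\errR_\KL$ is the optimism. The main result of \citet[Theorem 3]{tian2020} evaluates its mean when $R\beta_0=r$. That evaluation yields RAICc, a random-X counterpart of the corrected AIC of \citet{sugiura1978} and \citet{hurvich1989}.

\subsection{Earlier derivations}
\citet{tian2020} start from the explicit expression for $\hat\beta$. They use Craig's theorem to separate $\hat\sigma^2$ from a quadratic form in $\hat\beta-\beta_0$, and they reduce the restricted fit to an unrestricted one by a change of basis and a partitioned inverse. They finish with the chi-squared law of $\RSS$ and two inverse Wishart means. One can shorten the reduction by parametrizing the null space of $R$, but the independence argument and the two distributional results are then still needed.

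For variable selection, \citet{breiman1983} and \citet[Proposition 3.1]{leeb2008} give the exact law of the squared prediction error. They do not require a correct submodel, because under joint normality every subset regression is itself a Gaussian linear model. \citet{rosset2020} study random-X optimism for squared error, and \citet{delsole2021a} obtain a corrected AIC for a mixture of fixed and random predictors.

The closest method, and the shortest earlier one that we know, is the chain rule of \citet{delsole2021b}. It expresses the criterion for a response given random predictors as the criterion for their joint law minus the criterion for the predictors. To apply it here, one would first reparametrize to remove the restrictions. One would then factor the fitted joint density and invoke the corrected AIC for a multivariate normal sample, which rests on the inverse Wishart mean. (We compare with this method, and have not made a line-by-line comparison with the text of that article.)

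\subsection{The contribution of this paper}
We prove the formula of \citet{tian2020} from the normal equations and one lemma about a random subspace. The restrictions enter only through the dimensions of two subspaces, so no reparametrization is needed. The parameters $\beta_0$, $\sigma_0^2$ and $\Sigma_0$ do not appear in the calculation, so the hypothesis $R\beta_0=r$ can be dropped. The only moments we quote are
\begin{equation}
E(\chi^2_\nu)=\nu,\qquad E(1/\chi^2_\nu)=\frac1{\nu-2}\quad(\nu\ge3),
\label{eq:chi}
\end{equation}
the second being infinite for $\nu=1,2$.

The individual devices have precedents. Exchanging a random subspace and a fixed line for a fixed subspace and a random line is the geometric argument used by \citet{hotelling1931} for $T^2$. Our lemma is a form of his result, and we prove it in full. \citet[Section 4]{vanommen2014} describes an extra-sample penalty as the squared length of the test point in a basis that is orthonormal for the training sample. Our subtraction of dimension $k$ from dimension $k+1$ is the geometric counterpart of the chain rule above. What we add is the observation that the normalized restricted residual is one more vector of such a basis, so that Hotelling's argument gives the whole theorem directly.

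Section \ref{sec:ic} states the results and Section \ref{sec:conclusion} discusses their scope. Complete proofs follow in the Supplemental Material.

\section{Information criteria for random-X}
\label{sec:ic}

\subsection{KL-based information criterion}
Put $C=(p+1)\log(2\pi)+\log\hat\sigma^2+\log|\hat\Sigma|$. For $i\in\{*,1,\dots,n\}$,
\[
-2\log\hat f(x_i,y_i)=C+\frac{(y_i-x_i^T\hat\beta)^2}{\hat\sigma^2}+x_i^T\hat\Sigma^{-1}x_i .
\]
Summing over the training sample gives $\errR_\KL=nC+n+np$. In terms of the test residual $e_*=y_*-x_*^T\hat\beta$, we therefore have
\begin{equation}
E(\optR_\KL)=n^2E\Big[\frac{e_*^2}{\RSS}\Big]+n^2E\big[x_*^T(X^TX)^{-1}x_*\big]-n(p+1).
\label{eq:opt}
\end{equation}
Both expectations on the right come from the following lemma. Call a random subspace $V$ \emph{invariant} if $OV$ has the same law as $V$ for every nonrandom orthogonal matrix $O$.

\begin{lemma}
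\label{lem:angle}
Let $V$ be an invariant random subspace of $\mathbb R^{n+1}$ of dimension $d$, $1\le d\le n$. Suppose that $V$ is spanned by the columns of a random matrix
\[
U=\begin{pmatrix}a^T\\ Q\end{pmatrix},\qquad a\in\mathbb R^d,\qquad Q^TQ=I_d .
\]
Then $E\|a\|^2=d/(n-d-1)$ if $d\le n-2$, and $E\|a\|^2=\infty$ otherwise.
\end{lemma}

Invariance is required only of the subspace, and not of the basis $U$. Applying Lemma \ref{lem:angle} in dimensions $p$, $k$ and $k+1$ gives the expected optimism.

\begin{theorem}
\label{thm:kl}
Let $n>p+1$ and $n>p-m+2$. Whether or not $R\beta_0=r$,
\[
E(\optR_\KL)=\frac{n^2(n-1)}{(n-p+m-2)(n-p+m-1)}+\frac{n^2p}{n-p-1}-n(p+1).
\]
\end{theorem}

The two inequalities say that the denominators are positive, and they are implicit in \citet{tian2020}. The proof shows that the expected optimism is infinite if either one fails.

Adding this mean to the training error, and discarding the terms shared by all candidates, gives their criterion
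\[
\mathrm{RAICc}(R,r)=n\log\frac{\RSS}{n}+\frac{n^2(n-1)}{(n-k-2)(n-k-1)} .
\]
Its bias correction is thus exact for false restrictions as well as true ones.

\subsection{Squared error-based information criteria}
For squared error, the optimism is $\optR_{\mathrm{SE}}=nE(e_*^2\mid X,y)-\RSS$. The same construction recovers the other random-X result of \citet[Theorem 4]{tian2020}, which underlies their versions of RC$_p$ and S$_p$.

\begin{theorem}
\label{thm:se}
If $R\beta_0=r$ and $n>k+1$, then
\[
E(\optR_{\mathrm{SE}})=\sigma_0^2\,k\Big(2+\frac{k+1}{n-k-1}\Big).
\]
\end{theorem}

\section{Conclusion and future work}
\label{sec:conclusion}
The RAICc penalty is $n^2$ times the increase in $d/(n-d-1)$ as $d$ goes from $k$ to $k+1$, the extra dimension being that of the residual. The proof uses just two properties of the true distribution: the training data have full rank, and the law of the stacked data is unchanged by orthogonal transformations of the observations. This explains why the penalty depends neither on the parameters nor on the truth of the restrictions.

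The argument does need $(R,r)$ to be fixed in advance. Restrictions chosen from the training data need not give invariant subspaces, and the optimism of such a procedure would require a separate analysis.

\appendix
\begin{center}
\textbf{\large Supplemental Material}
\end{center}

\section{Proof of Lemma \ref{lem:angle}}
\begin{proof}
Let $P=U(U^TU)^{-1}U^T$ be the orthogonal projection onto $V$, and let $\delta=(1,0,\dots,0)^T$. The vector $U^T\delta=a$ satisfies $U^TUa=(I+aa^T)a=(1+\|a\|^2)a$. Hence $\|P\delta\|^2=\|a\|^2/(1+\|a\|^2)$, that is,
\[
\|a\|^2=\frac{\|P\delta\|^2}{\|(I-P)\delta\|^2}.
\]
This ratio is the squared cotangent of the angle between $\delta$ and $V$. Since $V$ is invariant, the ratio keeps its law when $\delta$ is replaced by any other fixed nonzero vector. It therefore keeps its law when $\delta$ is replaced by $g\sim N(0,I_{n+1})$, drawn independently of $V$. Given $V$, the variables $\|Pg\|^2$ and $\|(I-P)g\|^2$ are independent, with laws $\chi^2_d$ and $\chi^2_{n+1-d}$. Now apply \eqref{eq:chi}.
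\end{proof}

\section{Proof of Theorem \ref{thm:kl}}
\begin{proof}
Form $(X_+,y_+)$ by placing the row $(x_*^T,y_*)$ on top of $(X,y)$. Its rows are iid centered Gaussian vectors, so its law is unchanged by left multiplication by an orthogonal matrix. The subspaces
\[
V_X=\{X_+b: b\in\mathbb R^p\},\quad
V_0=\{X_+b: Rb=0\},\quad
V_1=\{ty_+-X_+b: t\in\mathbb R,\ Rb=tr\}
\]
are images under this matrix of nonrandom subspaces of $\mathbb R^{p+1}$, and hence are invariant. Almost surely $(X,y)$ has rank $p+1$, so their dimensions are $p$, $k$ and $k+1$.

For $V_X$, take $U=X_+(X^TX)^{-1/2}$ in Lemma \ref{lem:angle}. This gives
\[
E\big[x_*^T(X^TX)^{-1}x_*\big]=\frac{p}{n-p-1}.
\]

For $V_0$, choose a matrix $B$, depending only on $X$, whose columns form a basis of $\ker R$ and for which $Q=XB$ has orthonormal columns. Put $a^T=x_*^TB$ and $e=y-X\hat\beta$. Moving $\hat\beta$ along $\ker R$ preserves the restrictions, so the normal equations give $Q^Te=0$. Also $\|e\|^2=\RSS$ and $y_+-X_+\hat\beta\in V_1$. The columns of
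\[
\begin{pmatrix}a^T\\ Q\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}a^T& e_*/\sqrt{\RSS}\\ Q& e/\sqrt{\RSS}\end{pmatrix}
\]
are therefore bases of $V_0$ and $V_1$ of the form required by Lemma \ref{lem:angle}. (If $k=0$, the first basis is empty and $\|a\|^2=0$.) Subtracting the expected squared lengths of the two top rows,
\[
E\Big[\frac{e_*^2}{\RSS}\Big]=\frac{k+1}{n-k-2}-\frac{k}{n-k-1}=\frac{n-1}{(n-k-2)(n-k-1)}.
\]
Substituting both expectations into \eqref{eq:opt} proves the theorem.
\end{proof}

Among sample sizes $n>p$, the theorem excludes only $n=p+1$ and, when $m=0$, $n=p+2$. In the first case Lemma \ref{lem:angle} gives an infinite mean for $V_X$. In the second it gives an infinite mean for $V_1$ and a finite one for $V_0$. Either way \eqref{eq:opt} is infinite.

\section{Proof of Theorem \ref{thm:se}}
\begin{proof}
Keep the notation of the preceding proof. Since $R\beta_0=r$, we can write $\hat\beta-\beta_0=Bc$. Then $e=\epsilon-Qc$, and $Q^Te=0$ gives $c=Q^T\epsilon$. Hence
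\[
e=(I-QQ^T)\epsilon,\qquad e_*=\epsilon_*-a^TQ^T\epsilon .
\]
The errors are independent of $(a,Q)$, so $E(\RSS)=(n-k)\sigma_0^2$ and $E(e_*^2)=\sigma_0^2(1+E\|a\|^2)$. By Lemma \ref{lem:angle},
\[
E(\optR_{\mathrm{SE}})=\sigma_0^2\Big(k+\frac{nk}{n-k-1}\Big)=\sigma_0^2\,k\Big(2+\frac{k+1}{n-k-1}\Big).\qedhere
\]
\end{proof}

\end{document}
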